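# OPTIMAL GAUSSIAN APPROXIMATION OF UNIFORM EMPIRICAL PROCESSES AND THEIR TAILS IN DIMENSION THREE AND HIGHER

Claude

*Autonomous unpublished manuscript*

For each fixed $d\ge3$, the uniform empirical process on $[0,1]^d$ can be approximated in the supremum norm by a Brownian bridge with an error of order $n^{-1/2}(\log n)^{d-1}$, and no construction achieves a smaller order. On the tail region where the product of the coordinates is at most $k/n$, with $\log n\le k\le n$, the optimal order is $n^{-1/2}(\log k)^{d-1}$. The lower bounds use the recent solution of the small ball problem for the Brownian sheet. For $d\ge3$ and $0<\nu<\frac12$, we also determine exactly when the weighted tail processes of Einmahl and Mason admit a Gaussian approximation in probability.

*Key words and phrases.* Strong approximation, multivariate empirical process, weighted tail process, stochastic localization.

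## 1. Preliminaries and statements of the main results

Consider independent random vectors $X_1,X_2,\ldots$, each uniform on $[0,1]^d$. With $|t|=t_1\cdots t_d$ and the coordinatewise order, put

$$F_n(t)=\frac1n\sum_{i=1}^n1\{X_i\le t\},\qquad U_n(t)=n^{1/2}(F_n(t)-|t|).$$

A *bridge* is a continuous process distributed as $W(t)-|t|W(1,\ldots,1)$, where $W$ is the Brownian sheet on $[0,1]^d$. The probability space is assumed to carry whatever auxiliary independent variables are needed.

Our aim is to find how small

$$\Delta_n(k)=\sup_{|t|\le k/n}n^{1/2}|U_n(t)-B_n(t)|,\qquad 0<k\le n,$$

can be made by the choice of a bridge $B_n$. The case $k=n$ concerns the whole cube. Smaller values of $k$ give the regions on which Einmahl and Mason (1988) proved laws of the iterated logarithm for

$$D_{n,\nu}(k_n)=\sup_{0<|t|\le k_n/n}(n/k_n)^\nu|U_n(t)|/|t|^{1/2-\nu}.$$

They pointed out that the distribution theory available for $d=1$ had no counterpart in higher dimensions.

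In one dimension that theory rests on Gaussian approximation. Komlós, Major and Tusnády (1975) obtained the optimal order $\log n$ for $\Delta_n(n)$. Weighted and tail versions are due to Csörgő, Csörgő, Horváth and Mason (1986) and Mason and van Zwet (1987). For $d=2$, Tusnády (1977) gave the bound $(\log n)^2$, with a full proof in Castelle and Laurent-Bonvalot (1998).

For $d\ge3$, the published upper bounds known to us all grow like a power of $n$. Up to logarithmic factors, the bounds for $n^{-1/2}\Delta_n(n)$ are $n^{-1/(2d+2)}$ in Csörgő and Révész (1975), $n^{-1/(2d)}$ in Massart (1989) and $n^{-1/12}$ in Rio (1996). In the other direction, Beck (1985) showed that $\Delta_n(n)$ is at least of order $(\log n)^{(d-1)/2}$.

Our first theorem gives the exact order.

**THEOREM 1.** *Let $d\ge3$.*

(i) *There are bridges $B_n$ such that, for every $K>0$, some $C=C(d,K)$ and all large $n$,*

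$$P\big(\Delta_n(n)>C(\log n)^{d-1}\big)\le n^{-K}. \tag{1.1}$$

(ii) *There is $c=c(d)>0$ such that, for every choice of bridges, every $K>0$ and all large $n$,*

$$P\big(\Delta_n(n)\le c(\log n)^{d-1}\big)\le n^{-K}. \tag{1.2}$$

By the Borel–Cantelli lemma, the bridges in (i) satisfy

$$0<\liminf_{n\to\infty}\frac{\Delta_n(n)}{(\log n)^{d-1}}\le\limsup_{n\to\infty}\frac{\Delta_n(n)}{(\log n)^{d-1}}<\infty\quad\text{a.s.}$$

In the tails, $k$ takes the place of $n$.

**THEOREM 2.** *Let $d\ge3$ and $K>0$. There are positive constants $c=c(d)$, $C=C(d,K)$ and $n_0=n_0(d,K)$ such that the following hold whenever $n\ge n_0$ and $\log n\le k\le n$.*

(i) *For some bridge, which may depend on $k$ and $K$,*

$$P\big(\Delta_n(k)>C(\log k)^{d-1}\big)\le k^{-K}. \tag{1.3}$$

(ii) *For every bridge,*

$$P\big(\Delta_n(k)\le c(\log k)^{d-1}\big)\le k^{-K}. \tag{1.4}$$

Let $D^*_{n,\nu}(k_n)$ be defined like $D_{n,\nu}(k_n)$, with $U_n-B_n$ in place of $U_n$.

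**THEOREM 3.** *Let $d\ge3$, $0<\nu<\frac12$ and $1\le k_n\le n$. There are bridges for which*

$$D^*_{n,\nu}(k_n)=O_P\Big(k_n^{-\nu}\big\{(\log k_n)^{d-1}+(\log n)^{(d-1)(1/2-\nu)}\big\}\Big). \tag{1.5}$$

*Bridges with $D^*_{n,\nu}(k_n)\to_P0$ exist if and only if*

$$k_n^{2\nu/(1-2\nu)}/(\log n)^{d-1}\to\infty. \tag{1.6}$$

**REMARK.** The upper bound (1.1) extends to all axis-parallel boxes by inclusion and exclusion, and to all distributions with independent coordinates by the quantile transformation. The bridges are constructed separately for each $n$, so we do not obtain a Kiefer process. Nothing new is claimed for $d=2$.

The main work lies in (1.1). We observe the empirical measure through Gaussian noise and build the bridge from the innovation process. This is the stochastic localization of Eldan (2013), in the filtering form of El Alaoui and Montanari (2022). Related embeddings give central limit theorems in Eldan, Mikulincer and Zhai (2020). Integration by parts was used for strong approximation by Chatterjee (2012), and our treatment of the drift is close in spirit to Bonis (2020). Two further steps produce the sharp exponent: a second integration by parts confined to frequencies not yet observed (Lemma 3), and an inequality that lets us add the drifts at different times as if they were independent (Lemma 5).

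The lower bounds follow by counting from the small ball theorem of Bilyk, Neumayer and Ullrich (2026). For earlier approximations of weighted local processes see Einmahl (1997). A recent account of multivariate couplings is given in Cattaneo, Masini and Underwood (2026, Section E.2).

## 2. Proofs of the theorems

Most of this section is devoted to Theorem 1(i). The two lower bounds are then proved together, after which we deduce Theorems 2(i) and 3. Constants $c,C$ may change from line to line. They depend only on $d$ and, where relevant, on $K$ and $\nu$. Throughout, $n$ is large and

$$L=\log n,\qquad \sigma=L^{d-2},\qquad N=n/\sigma,\qquad \xi(f)=\sum_{i=1}^nf(X_i)-n\int f.$$

Since $d\ge3$, we have $\sigma\ge L$.

For a random variable $R$, write $R\preceq\tau$ if for every $K$ there is $C$ such that $P(|R|>C\tau)\le n^{-K}$, uniformly in the parameters $s,t,m$ used below. This relation is preserved by maxima over polynomially many variables.

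**PROOF OF THEOREM 1(i).** We must achieve $\Delta_n(n)\preceq L\sigma$. The proof is by induction on $d$, starting from the following result.

**FACT 1** [Tusnády (1977); Castelle and Laurent-Bonvalot (1998)]. For $d=2$ there are bridges with $\Delta_n(n)\preceq L^2$.

Write $x=(u,y)$ and $X_i=(u_i,y_i)$, regarding the first coordinate as a point of the circle $\mathbb R/\mathbb Z$. Write $t=(t_1,t')$ and $f_t=1_{[0,t]}$.

It suffices to bound the error at each fixed $t$ of the grid with mesh $2^{-\lceil2\log_2n\rceil}$. Indeed, the grid has polynomial size and $F_n$ is monotone. Within a grid cell, $n|t|$ varies by at most $d/n$ and the oscillation of $n^{1/2}B_n$ is $\preceq1$. Fix a grid point $t$.

We use Fourier series in $u$ and Walsh–Paley series in $y$. For $q=(q_1,q')\in\mathbb Z\times\mathbb N_0^{d-1}$, put

$$e_q(x)=e^{2\pi\mathrm iq_1u}\prod_{j=2}^d\mathrm{wal}_{q_j}(x_j).$$

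Then $e_pe_q=e_{p+q}$, where the last $d-1$ coordinates are added digitwise modulo 2. Hats denote coefficients in this basis.

Let $\ell(v)$ be the number of binary digits of $v$, with $\ell(0)=0$. Call $(\ell(q_2),\ldots,\ell(q_d))$ the *shape* of $q$, and the sum of its entries the *level* $m(q)$. At most $2^m(m+1)^{d-2}$ vectors $q'$ have level $m$.

In one variable, let $P_\ell$ be the projection on the Walsh indices with $\ell$ digits. This is the $\ell$th dyadic martingale difference. Thus $P_\ell1_{[0,t_j]}$ is bounded by 1 and supported within distance $2^{1-\ell}$ of $t_j$. Let $\varphi_m(y)$ be the level $m$ part of $1_{[0,t']}$, and put

$$\lambda(y)=\sum_{j=2}^d\log_2\frac2{|x_j-t_j|}.$$

Counting the shapes that contribute at $y$, we get

$$|\varphi_m|\le\min(m+1,\lambda-m+1)^{d-2}1\{\lambda\ge m\},\qquad |\hat\varphi_m|\le C2^{-m}. \tag{2.1}$$

As $t$ is a grid point, only $m\le CL$ occur. For $v\ge0$, the set $\{\lambda\ge v\}$ has measure at most $C(1+v)^{d-2}2^{-v}$. Also, (2.1) gives $L|\varphi_m|/\sigma\le C(\lambda-m+1)$ on $\{\lambda\ge m\}$. Hence $\psi_m=2^{(\lambda-m)/2}1\{\lambda\ge m\}$ satisfies, for a small $c>0$,

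$$\int\psi_m\le C\sigma2^{-m},\qquad \varphi_m^2\exp(cL|\varphi_m|/\sigma)\le C\psi_m^{3/5}\le C\psi_m. \tag{2.2}$$

Say that a bounded map $H$ from the cube to a finite-dimensional real Hilbert space has *size* $\tau$ if

$$n\int\|H\|^2e^{2L\|H\|/\tau}\le\tau^2,\qquad \sup_{\|g\|\le1}n\int\langle H,g\rangle^2e^{2L\|H\|/\tau}\le\frac{\tau^2}L. \tag{2.3}$$

The next lemma uses the smoothness of the norm, in the manner of Pinelis (1994).

**LEMMA 1.** *If $H$ has size $\tau$, then $\|\xi(H)\|\preceq\tau$. If $H_0$ is another Hilbert space valued map with $\|H_0\|\le1$, then $H\otimes H_0$ also has size $\tau$.*

**PROOF.** Put $\theta=L/\tau$, $\Psi(v)=(\tau^2+\|v\|^2)^{1/2}$ and $R=\Psi(v+h)-\Psi(v)$. Then

$$|R|\le\|h\|,\qquad 0\le R-\langle\nabla\Psi(v),h\rangle\le\|h\|^2/(2\tau).$$

Take $h=\varepsilon_1H(X_1)$, where the $\varepsilon_i$ are independent random signs. Using $e^{\theta R}\le1+\theta R+\frac12\theta^2R^2e^{\theta\|h\|}$ and $\theta^2\|h\|^2\le e^{\theta\|h\|}$, we obtain from (2.3) that, for every $v$,

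$$Ee^{\theta R}\le1+n^{-1}(L/2+L+1/4)\le e^{2L/n}.$$

Symmetrization and iteration give

$$E\exp\big(\theta\|\xi(H)\|/2\big)\le E\exp\Big(\theta\Psi\Big(\sum_i\varepsilon_iH(X_i)\Big)\Big)\le n^3,$$

which proves the first assertion.

For the second, write a unit tensor as $g=\sum_jg_j\otimes v_j$ with orthonormal $v_j$. Then $\sum_j\|g_j\|^2=1$ and $\langle H\otimes H_0,g\rangle^2\le\sum_j\langle H,g_j\rangle^2$. □

Let $V$ be the space of real functions with frequencies in

$$\Lambda=\{q:\ q_1\ne0,\ |q_1|2^{m(q)}\le N\},$$

and let $\Pi$ be the orthogonal projection on $V$. Note that $\dim V\le CnL$. We have the orthogonal decomposition

$$f_t=t_11_{[0,t']}(y)+\Pi f_t+f_t^\circ, \tag{2.4}$$

where $f_t^\circ$ contains the frequencies with $|q_1|2^{m(q)}>N$. This last part needs no coupling.

**LEMMA 2.** *We have $n\int(f_t^\circ)^2\le CL\sigma^2$ and $\xi(f_t^\circ)\preceq L\sigma$.*

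**PROOF.** Write $f_t^\circ=\sum_mR_m(u)\varphi_m(y)$, where $R_m$ is the part of the Fourier series of $1_{[0,t_1]}$ with $|q_1|>N2^{-m}$. Since $\int R_m^2\le C2^m/N$, orthogonality and (2.2) give the first assertion.

Let $2^{-\lambda_0(u)}$ be the distance on the circle from $u$ to $\{0,t_1\}$, and put $l=\lambda_0+\lambda-\log_2N$. Summation by parts gives $|R_m|\le C\min(1,2^{l-(\lambda-m)})$. By (2.1),

$$|f_t^\circ|\le C\min(L,1+l_+)^{d-1}\le C\sigma(1+l_+).$$

For $v\ge0$, the set $\{l\ge v\}$ has measure at most $C(L+v)^{d-1}2^{-v}/N$. Use these bounds on $\{l>0\}$ and the first assertion on $\{l\le0\}$. For small $c$ they yield

$$n\int(f_t^\circ)^2e^{c|f_t^\circ|/\sigma}\le CL\sigma^2.$$

So $f_t^\circ$ has size $CL\sigma$, and Lemma 1 applies. □

Define $\zeta\in V$ by $\langle\zeta,f\rangle=\xi(f)$ for $f\in V$. We shall construct a centered Gaussian vector $Z$ in $V$, with covariance $n$ times the identity and independent of $(y_1,\ldots,y_n)$, such that for every grid point $t$,

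$$\langle\zeta-Z,f_t\rangle\preceq L\sigma. \tag{2.5}$$

This will suffice. By Fact 1 or the induction hypothesis, the $y_i$ and an independent auxiliary variable determine a $(d-1)$-dimensional bridge $\tilde B$ whose approximation error is $\preceq L\sigma$. Let $Z^\circ$ be a white noise of intensity $n$, independent of everything else. By (2.4), the continuous version of

$$B_n(t)=t_1\tilde B(t')+n^{-1/2}\big\{\langle Z,f_t\rangle+Z^\circ(f_t^\circ)\big\}$$

is a bridge. Lemma 2 also gives $Z^\circ(f_t^\circ)\preceq L\sigma$, so (1.1) follows from (2.5).

We now construct $Z$. Put $\beta=3/10$. For $s\ge0$ and $q\in\Lambda$, let

$$\omega_m=\omega_m(s)=e^s2^{-\beta m},\qquad A_s(q)=\frac1n\Big(\frac{\omega_{m(q)}^2}{q_1^2}-1\Big)_+.$$

Call $q$ *active* at time $s$ if $q\in\Lambda$ and $|q_1|<\omega_{m(q)}$. Regard $A_s$ as a multiplier on $V$. With a dot denoting $d/ds$, put

$$T_s=(1+nA_s)^{-1},\qquad w_s=-\dot T_s=n\dot A_sT_s^2.$$

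Then $A_0=0$ and $\int_0^\infty w_s\,ds=1$. Moreover, $w_s(q)=2q_1^2/\omega_{m(q)}^2$ for active $q$, and $w_s(q)=0$ otherwise.

Let $\eta$ be a standard Brownian motion in $V$, independent of $X=(X_1,\ldots,X_n)$. Define

$$O_s=\int_0^s\dot A_v^{1/2}\zeta\,dv+\eta_s,\qquad G_s=\int_0^s\dot A_v^{1/2}d\eta_v,\qquad Y_s=\int_0^s\dot A_v^{1/2}dO_v=A_s\zeta+G_s.$$

Thus $G_s$ is Gaussian with covariance $A_s$ and is independent of $X$. Let $\mathcal F_s$ be generated by $y_1,\ldots,y_n$ and $(O_v)_{v\le s}$, and write $E_s=E(\,\cdot\mid\mathcal F_s)$. By the Cameron–Martin and Bayes formulas, the conditional density of $(u_1,\ldots,u_n)$ given $\mathcal F_s$ is proportional to

$$\exp\big(\langle\zeta,Y_s\rangle-\tfrac12\langle\zeta,A_s\zeta\rangle\big). \tag{2.6}$$

The innovation $I_s=O_s-\int_0^s\dot A_v^{1/2}E_v\zeta\,dv$ is a continuous $(\mathcal F_s)$-martingale with the same quadratic variation as $\eta$. By Lévy's theorem it is a Brownian motion independent of $\mathcal F_0$. Therefore

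$$Z=\int_0^\infty(nw_s)^{1/2}dI_s$$

has the required law and independence.

Since $Y_s=A_sE_s\zeta+E_sG_s$, the product rule gives

$$d(nT_sY_s)=w_sE_s(\zeta-nG_s)\,ds+(nw_s)^{1/2}dI_s.$$

Also $nT_sY_s=\zeta-T_s(\zeta-nG_s)$. With $S=\lceil3L\rceil$, it follows that

$$\zeta-Z=T_S(\zeta-nG_S)-\int_S^\infty(nw_s)^{1/2}dI_s+\int_0^Sw_sE_s(\zeta-nG_s)\,ds. \tag{2.7}$$

We have $T_S\le N^2e^{-2S}\le n^{-4}$ and $\|\zeta\|_2\le n(\dim V)^{1/2}\le n^2$. Both $nT_SG_S$ and the stochastic integral in (2.7) are centered Gaussian with covariance at most $nT_S$. Hence the first two terms of (2.7), tested against $f_t$, are $\preceq1$.

To treat the last term, fix $s\in[0,S]$ and write $G=G_s$, $A=A_s$. A prime on a function means $\partial/\partial u$. Let $m_*$ be the largest real $m$ with $\omega_m\ge1$ and $\omega_m2^m\le N$, and set

$$\omega=\omega_{m_*}\ge1,\qquad \delta=\omega2^{m_*}/N\le1.$$

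At least one of $\omega$ and $\delta$ equals 1.

Let $Q$ be the projection on the frequencies $r$ that are not active and have $|r_1|>\omega$. Let $\partial^{-1}$ denote the multiplier $(2\pi\mathrm ir_1)^{-1}$, and put

$$\Phi=\partial^{-1}w_s\Pi f_t,\qquad \Theta=\partial^{-1}Q(\Phi G').$$

If $H(x)$ is affine in $G$ with nonrandom coefficients, write

$$(H\diamond G')(x)=H(x)G'(x)-\operatorname{Cov}(H(x),G'(x)).$$

**LEMMA 3.** *We have $\langle w_sE_s(\zeta-nG),f_t\rangle=E_s\chi_s$, where*

$$\chi_s=\xi(\Theta\diamond G')-\xi\big((1-Q)(\Phi G')\big). \tag{2.8}$$

**PROOF.** Hold $Y_s$ and the $y_i$ fixed, so that $G=Y_s-A\zeta$ is a function of the $u_i$. The logarithmic derivative of (2.6) with respect to $u_i$ is $G'(X_i)$. For $h\in V$, the derivative of $\langle h,G\rangle$ is $-(Ah)'(X_i)$, and $(Ah)'(x)=\operatorname{Cov}(\langle h,G\rangle,G'(x))$. Integration by parts on the circle therefore gives

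$$E_s\sum_i(H'+H\diamond G')(X_i)=0 \tag{2.9}$$

for $H=\Phi$ and for $H=\Theta$.

Now $\langle w_s(\zeta-nG),f_t\rangle=\sum_i\Phi'(X_i)+n\int\Phi G'$. By (2.9) with $H=\Phi$, its conditional expectation is $-E_s\xi(\Phi G')$.

Next, $\int\Theta'=0$. Also $\int\Theta G'=0$ identically, because $G$ has only active frequencies and $\Theta$ has none. Consequently $\int\Theta\diamond G'=0$, and (2.9) with $H=\Theta$ reads

$$E_s\big\{\xi(Q(\Phi G'))+\xi(\Theta\diamond G')\big\}=0.$$

Adding this identity proves the lemma. □

The main estimate concerns $\rho_s=E(\chi_s^2\mid X)^{1/2}$. It requires the Hardy–Littlewood–Sobolev inequality.

**FACT 2** [see Stein (1970), Chapter V]. For $0<\beta<\frac12$, the kernel $|v-v'|^{\beta-1}$ defines a bounded operator from $L^2[0,1]$ to $L^{2/(1-2\beta)}[0,1]$.

The kernel of $\sum_\ell2^{-\beta\ell}P_\ell$ is bounded in absolute value by $C|v-v'|^{\beta-1}$. Apply Fact 2 in each coordinate, with Minkowski's inequality. For a Walsh polynomial $h(y)$ this gives $\|h\|_5^2\le C\sum_{q'}2^{2\beta m(q')}|\hat h(q')|^2$. As $2\beta=3/5$, Hölder's inequality and (2.2) then yield

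$$\int\psi_m^{3/5}|h|^2\le C(\sigma2^{-m})^{2\beta}\sum_{q'}2^{2\beta m(q')}|\hat h(q')|^2. \tag{2.10}$$

**LEMMA 4.** *We have $\rho_s\preceq\sigma$, and always $\rho_s\le Cn\sigma$.*

**PROOF.** For a level $m$ put $z=m_*-m$, so that $\omega_m=\omega2^{\beta z}$. Every active $q$ of level $m$ satisfies

$$0<|q_1|\le\Omega_m:=\omega\min(2^{\beta z},2^z),\qquad nq_1^2A(q)\le\omega_m^2. \tag{2.11}$$

Only the first bound for $z<0$ needs comment. In that case either $\omega=1$ and no such $q$ exists, or $\delta=1$ and $N2^{-m}=\omega2^z$.

Counting frequencies gives

$$\sum_{m(q)=m}q_1^2A(q)\le C\Omega_m\sigma2^m\omega_m^2/n\le C\delta\omega^22^{-|z|/10}. \tag{2.12}$$

In particular, $EG'(x)^2\le C\delta\omega^2$. From the formula for $w_s$ we also have

$$\Phi=\sum_m\Phi_m(u)\varphi_m(y),\qquad |\hat\Phi_m(p_1)|\le\omega_m^{-2}1\{0<|p_1|\le\Omega_m\}. \tag{2.13}$$

Let $\mathcal H$ be the space of linear functionals of $G$, with the $L^2(P)$ norm. For a multiplier $M$, regard $M(\Phi G')$ as a nonrandom map from the cube to $\mathcal H$. Each of $1-Q$ and $\omega\partial^{-1}Q$ is a sum of two multipliers that preserve real functions, one of each of the following kinds.

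(a) $M(r)$ depends only on $r_1$, and $|M(r)|\le\min(1,\omega/|r_1|)$.

(b) $|M|\le1$, and $M(r)=0$ unless $r$ is active and $|r_1|>\omega$.

*Case* (a). Here $M(\Phi G')=\sum_m\varphi_mJ_m$, where $J_m=M(\Phi_mG')$. The quantity

$$\|J_m(x)\|^2=4\pi^2\sum_qq_1^2A(q)\Big|\sum_{p_1}\hat\Phi_m(p_1)M(p_1+q_1)e^{2\pi\mathrm ip_1u}\Big|^2$$

does not depend on $y$. Since $\sum_{r_1}|M(r_1)|^2\le C\omega$, Parseval's identity, (2.12) and (2.13) give

$$\int\|J_m\|^2du\le C\delta\omega^2\omega_m^{-4}\min(\Omega_m,\omega).$$

By the Cauchy–Schwarz inequality, $\sup\|J_m\|^2$ is at most $2\Omega_m$ times this bound. Using $n\delta/\omega=\sigma2^{m_*}$, we conclude that

$$\sup\|J_m\|^2\le C2^{-|z|/5},\qquad n\sigma2^{-m}\int\|J_m\|^2du\le C\sigma^22^{(1-4\beta)z}\min(1,2^z)\le C\sigma^22^{-|z|/5}. \tag{2.14}$$

For a unit vector $g\in\mathcal H$ we have $\langle J_m,g\rangle=M(\Phi_mh')$, where $h=E(gG)$. This $h$ is the image under $A^{1/2}$ of a vector of norm at most 1, so (2.11) gives

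$$\sum_q2^{2\beta m(q)}|\widehat{h'}(q)|^2\le Ce^{2s}/n.$$

The operator $v\mapsto M(\Phi_mv)$ on $L^2(du)$ has squared Hilbert–Schmidt norm at most $C\omega\Omega_m\omega_m^{-4}$. Applying (2.10) for each $u$ and integrating, we find

$$n\int\psi_m^{3/5}\langle J_m,g\rangle^2\le C(\sigma2^{-m})^{2\beta}e^{2s}\frac{\omega\Omega_m}{\omega_m^4}=C\sigma^{3/5}\frac{\omega\Omega_m}{\omega_m^2}\le C\frac{\sigma^2}L2^{-|z|/5}. \tag{2.15}$$

By (2.2), (2.14) and (2.15), the map $\varphi_mJ_m$ has size $C\sigma2^{-|z|/10}$ when $C$ is large enough. These sizes add up to at most $C\sigma$.

*Case* (b). Put $H=M(\Phi G')$ and consider the matrix

$$\Gamma(r,q)=2\pi\mathrm iq_1(nA(q))^{1/2}\hat\Phi(r-q)M(r).$$

Then $n\int\|H\|^2=\|\Gamma\|_{\mathrm{HS}}^2$, and $n\int\langle H,g\rangle^2\le\|\Gamma\|_{\mathrm{op}}^2$ for unit $g$.

A nonzero entry corresponds to three active frequencies with $p+q=r$. Let $\mathbf j$ be the coordinatewise maximum of their shapes. Write the shapes of $p,q,r$ as $\mathbf j-\mathbf a_1$, $\mathbf j-\mathbf a_2$, $\mathbf j-\mathbf a_3$, and let $j,a_1,a_2,a_3$ be the coordinate sums. Under addition modulo 2, the highest binary digit must occur twice. So in each coordinate at most one of $\mathbf a_1,\mathbf a_2,\mathbf a_3$ is nonzero.

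Fix the four vectors. There are at most $2\omega_j2^{j-(1-\beta)a_2}$ choices of $q$. For each of them there are at most $2\omega_j2^{j-a_1-(1-\beta)a_3}$ choices of $r$. By (2.1), (2.11) and (2.13),

$$|\hat\Phi(p)|\le C\omega_j^{-2}2^{-j+(1-2\beta)a_1},\qquad nq_1^2A(q)\le\omega_j^22^{2\beta a_2}.$$

This part of $\Gamma$ therefore has squared Hilbert–Schmidt norm at most

$$C2^{(1-4\beta)a_1+(3\beta-1)a_2+(\beta-1)a_3}\le C2^{-(a_1+a_2+a_3)/10}.$$

There are at most $CL^{d-1}$ vectors $\mathbf j$. For fixed $\mathbf a_1,\mathbf a_2,\mathbf a_3$, different vectors $\mathbf j$ use disjoint rows and disjoint columns. Summing over the $\mathbf a$'s, we get

$$\|\Gamma\|_{\mathrm{HS}}^2\le CL^{d-1}\le C\sigma^2,\qquad \|\Gamma\|_{\mathrm{op}}\le C. \tag{2.16}$$

It remains to bound $\|H(x)\|$. For fixed active $q$, the same count gives

$$\sum_r|\hat\Phi(r-q)M(r)|\le C\sum\omega_j^{-1}2^{-2\beta a_1-(1-\beta)a_3},$$

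where the sum on the right is over the triples $(\mathbf a_1,\mathbf a_2,\mathbf a_3)$ that occur. Since $\omega<|r_1|<\omega_{m(r)}$, we have $m(r)<m_*$. With $z=m_*-m(q)$, this means $j-m_*=a_2-z<a_3$. Hence

$$\omega/\omega_j=2^{\beta(j-m_*)}\le2^{(\beta+1/40)a_3}2^{(z-a_2)/40},$$

and the preceding sum is at most $C\omega^{-1}2^{z/40}$. By (2.12),

$$\|H(x)\|^2\le C\omega^{-2}\sum_qq_1^2A(q)2^{(m_*-m(q))/20}\le C.$$

Together with (2.16) and $\sigma\ge L$, this shows that $H$ has size $C\sigma$.

Lemma 1 now bounds the conditional $L^2$ norm of the second term of (2.8) as required. For the first term, $\Theta\diamond G'$ is the image of $(\omega\Theta)\otimes(G'/\omega)$ under the linear map

$$g_1\otimes g_2\mapsto g_1g_2-Eg_1g_2,$$

which has norm at most $\sqrt2$ from $\mathcal H\otimes\mathcal H$ to $L^2(P)$. Since $\|G'(x)/\omega\|\le C$, the second assertion of Lemma 1 applies to each of the pieces above. Thus $\rho_s\preceq\sigma$.

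Finally, the suprema of the norms of all the pieces add up to at most $C\sigma$. This gives $\rho_s\le Cn\sigma$. □

To integrate over $s$ without losing a further power of $L$, we use hypercontractivity.

**FACT 3** [Nelson (1973); Janson (1997), Chapters 5 and 6]. Let $(\gamma_j,\tilde\gamma_j)$ be finitely many independent centered Gaussian pairs with correlations in $[0,3^{-1/2}]$. Then

$$\|E(g(\tilde\gamma)\mid\gamma)\|_4\le\|g(\tilde\gamma)\|_2.$$

Also, there is an absolute $c_0>0$ such that $E\exp(c_0|R|/\|R\|_2)\le2$ for every nonzero polynomial $R$ of degree at most two in Gaussian variables.

**LEMMA 5.** *Let $s_j=s_0+j$ for $0\le j\le J$, with $s_0\ge0$. Let $g_j\ge0$ be a function of $(X,G_{s_j})$ such that $E(g_j^4\mid X)\le1$. Then*

$$E\prod_{j=0}^JE_{s_j}g_j\le1.$$

**PROOF.** Let $\mathcal G_j$ be generated by $X$ and $(\eta_v)_{v\le s_j}$, so that $\mathcal F_{s_j}\subset\mathcal G_j$. Define recursively

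$$h_J=1,\qquad h_{j-1}=\big\{E\big(\tfrac12(g_j^2+h_j)\mid\mathcal G_{j-1}\big)\big\}^2.$$

Since $(G_s)$ has independent increments, $h_j$ is a function of $(X,G_{s_j})$.

We have $A_{s+1}\ge e^2A_s$. So in a real eigenbasis, corresponding coordinates of $G_s$ and $G_{s+1}$ have correlation at most $e^{-1}<3^{-1/2}$. Fact 3, applied conditionally on $X$, shows by backward induction that $E(h_j^2\mid X)\le1$.

The inequality $ab\le\frac12(a^2+b^2)$ and Jensen's inequality give

$$E_{s_{j-1}}\big\{(E_{s_j}g_j)(E_{s_j}h_j)^{1/2}\big\}\le E_{s_{j-1}}\tfrac12(g_j^2+h_j)=E_{s_{j-1}}h_{j-1}^{1/2}\le(E_{s_{j-1}}h_{j-1})^{1/2}.$$

Iterating from $j=J$ down to $j=1$, we bound the expectation in the lemma by $E\{(E_{s_0}g_0)(E_{s_0}h_0)^{1/2}\}\le\frac12E(g_0^2+h_0)\le1$. □

We can now finish the proof of (2.5). Given $K$, Lemma 4 provides $C_1$ such that $P(\rho_s>C_1\sigma)\le n^{-K-2}$. Put $\bar\chi_s=|\chi_s|1\{\rho_s\le C_1\sigma\}$. The deterministic bound on $\rho_s$ gives

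$$E\int_0^SE_s(|\chi_s|-\bar\chi_s)\,ds\le CSn\sigma\,n^{-K-2}\le n^{-K}. \tag{2.17}$$

Given $X$, the variable $\chi_s$ is a polynomial of degree at most two in $G_s$. By Fact 3, for small $c$ the functions $\frac12\exp(c\bar\chi_s/\sigma)$ satisfy the hypothesis of Lemma 5. Two applications of Jensen's inequality then yield

$$E\exp\Big(\frac c\sigma\int_0^SE_s\bar\chi_s\,ds\Big)\le\int_0^1E\prod_{j=0}^{S-1}E_{s+j}\exp(c\bar\chi_{s+j}/\sigma)\,ds\le2^S. \tag{2.18}$$

By (2.17), (2.18) and Markov's inequality, $\int_0^SE_s|\chi_s|\,ds\preceq L\sigma$. In view of (2.7) and Lemma 3, this proves (2.5) and hence (1.1). □

**PROOF OF THEOREMS 1(ii) AND 2(ii).** The first is the case $k=n$ of the second. We use the small ball theorem.

**FACT 4** [Bilyk, Neumayer and Ullrich (2026), Theorem 1.1; see also Wengiel (2026), Corollary 1.4]. For $d\ge2$ there is $c_1=c_1(d)>0$ such that, for all small $\varepsilon>0$,

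$$P\big(\sup|W|\le\varepsilon\big)\le\exp\big(-c_1\varepsilon^{-2}(\log(1/\varepsilon))^{2d-1}\big).$$

The box $R=[0,k/n]\times[0,1]^{d-1}$ lies in $\{|t|\le k/n\}$. Cut each of its sides into $\lceil k\rceil$ equal parts. This produces $\lceil k\rceil^d$ cells and $d\lceil k\rceil$ slabs, each slab having measure at most $1/n$. A slab contains at least $j$ sample points with probability at most $1/j!$. Thus, for large $k$, outside an event of probability at most $k^{-K}/2$, there are at most $2k$ points in $R$ and at most $\log k$ in each slab.

Under these conditions the vector of cell counts has at most $(\lceil k\rceil^d+1)^{2k}\le e^{3dk\log k}$ possible values. It determines $nF_n$ on $R$ to within $d\log k$. If also $\Delta_n(k)\le c(\log k)^{d-1}$, then $n^{1/2}B_n$ lies within $v=2c(\log k)^{d-1}$, uniformly on $R$, of one of at most $e^{3dk\log k}$ nonrandom functions. By Anderson's inequality,

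$$P\big(\Delta_n(k)\le c(\log k)^{d-1}\big)\le\tfrac12k^{-K}+e^{3dk\log k}P\Big(\sup_Rn^{1/2}|B_n|\le v\Big). \tag{2.19}$$

If $\gamma$ is an independent standard normal variable, then $B_n(t)+|t|\gamma$ is a Brownian sheet. On $R$ we have $n^{1/2}|t|\le k^{1/2}$. Scaling and Fact 4 give

$$P\Big(\sup_Rn^{1/2}|B_n|\le v\Big)\le\frac{P(k^{1/2}\sup|W|\le2v)}{P(k^{1/2}|\gamma|\le v)}\le Ck^{1/2}\exp(-c_2c^{-2}k\log k),$$

where $c_2>0$ depends only on $d$. For sufficiently small $c=c(d)$, (2.19) now implies (1.4). □

**PROOF OF THEOREM 2(i).** If $k^{K+2d+1}\ge n$, the result follows from (1.1). Assume otherwise, and put $K'=2(K+d)$.

First we derive a Poisson version of (1.1). Let $\mathcal N$ be Poisson with mean $\mu=k^{d+1}$. By the partial sum theorem of Komlós, Major and Tusnády (1975), it can be coupled with a standard normal $\gamma$ so that $|\mathcal N-\mu-\mu^{1/2}\gamma|\le C\log k$, except with probability at most $k^{-K'}$.

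Given $(\mathcal N,\gamma)$, apply Theorem 1(i) to $\mathcal N$ uniform points. The resulting bridge $B$ is independent of $(\mathcal N,\gamma)$, so $W(t)=B(t)+|t|\gamma$ is a Brownian sheet. The centered Poisson counting function differs from $\mu^{1/2}W$ by at most

$$C(\log\mathcal N)^{d-1}+|\mathcal N^{1/2}-\mu^{1/2}|\sup|B|+C\log k\le C(\log k)^{d-1}, \tag{2.20}$$

except with probability at most $Ck^{-K'}$. Here each factor of the middle term is at most $C(\log k)^{1/2}$ with the required probability. Restriction to a smaller box and rescaling give the same conclusion for every mean $\mu\le k^{d+1}$.

For $\mathbf j\in\mathbb N_0^d$ with coordinate sum $j$, let

$$R_{\mathbf j}=\prod_{i=1}^d(k^{-j_i-1},k^{-j_i}].$$

This box meets $\{|t|\le k/n\}$ only if $nk^{-j}\le k^{d+1}$. Among the boxes satisfying this inequality, call $R_{\mathbf j}$ *small* if $nk^{-j}<k^{-K'}$, and *large* otherwise.

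There are at most $CL^{d-1}\le Ck^{d-1}$ large boxes, and their union has measure $p\le Ck^{2d}/n\le Ck^{-K-1}$. The binomial $(n,p)$ and Poisson $(np)$ laws are within $p$ in total variation [Barbour and Hall (1984)]. We may therefore replace the sample on this union by a Poisson process of intensity $n$, at a cost $p$ in probability.

Apply (2.20) independently on the large boxes. Use independent white noise on the rest of the cube to complete a Brownian sheet $W$. An orthant $[0,t]$ with $|t|\le k/n$ meets at most $(K'+d+2)^d$ large boxes. Their total error is thus at most $C(\log k)^{d-1}$, simultaneously for all such $t$, except with probability at most $Ck^{-K-1}$.

The expected supremum of the total error from the small boxes is at most

$$C\sum_{R_{\mathbf j}\text{ small}}(nk^{-j})^{1/2}\le CL^{d-1}k^{-K'/2}\le Ck^{-K-1}.$$

So this error exceeds 1 with probability at most $Ck^{-K-1}$.

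Finally, take $B_n(t)=W(t)-|t|W(1,\ldots,1)$. The additional error is at most $kn^{-1/2}|W(1,\ldots,1)|\le k^{-1}|W(1,\ldots,1)|$. Combining these estimates proves (1.3). □

**PROOF OF THEOREM 3.** Put $\alpha=\frac12-\nu$ and $M_n=n\min_{i\le n}|X_i|$. Then

$$k_n^\nu D^*_{n,\nu}(k_n)=\sup_{0<n|t|\le k_n}n^{1/2}|U_n(t)-B_n(t)|/(n|t|)^\alpha. \tag{2.21}$$

As $v\downarrow0$, we have $P(|X_1|\le v)\sim v(\log(1/v))^{d-1}/(d-1)!$. Hence $L^{d-1}M_n/(d-1)!$ converges in law to a standard exponential variable.

Every bridge is continuous, while $nF_n$ jumps by 1 at the observation attaining $M_n$. So (2.21) is at least $M_n^{-\alpha}/2$ with probability tending to 1. This proves that (1.6) is necessary.

For (1.5), use Theorem 2(i) with $k=\max(k_n,L)$. The range $n|t|\ge1$ contributes $O_P((\log k)^{d-1})$ to (2.21). On $n|t|\le1$ we bound the two processes separately.

**FACT 5** [Einmahl and Mason (1988), Lemma 2]. For integers $1\le j\le n$ and $0<v\le1$,

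$$P\Big(\sup_{|t|\le v}nF_n(t)\ge j\Big)\le C\binom nj(Cv)^j\max(1,\log(1/v))^{d-1}.$$

By Fact 5, with probability tending to 1, we have $nF_n\le2$ on $n|t|\le L^{-(d-1)/2}$ and $nF_n\le\log L$ on $n|t|\le1$. The contribution of $U_n$ is then at most

$$2M_n^{-\alpha}+L^{\alpha(d-1)/2}\log L+1=O_P(L^{\alpha(d-1)}).$$

For each integer $h\ge0$, the region $2^{-h-1}<n|t|\le2^{-h}$ meets at most $C(L+h)^{d-1}$ boxes $\prod_i(2^{-j_i-1},2^{-j_i}]$. Scaling and the Gaussian tail of $\sup|W|$ bound the expected contribution of $B_n$ by

$$C+C\sum_{h\ge0}2^{-\nu h}(\log(L+h))^{1/2}\le C(\log L)^{1/2}.$$

Powers of $\log L$ are absorbed by $L^{\alpha(d-1)}$, so (1.5) follows. Under (1.6), the rate in (1.5) tends to zero. □
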